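# A square law for maximum likelihood learning of Gaussian-Bernoulli RBMs on the Stiefel manifold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal weights give the Gaussian-Bernoulli restricted Boltzmann machine (RBM) a closed-form likelihood. We ask how much likelihood this constraint can cost on arbitrary whitened data. Suppose that unconstrained RBMs attain a fraction $\gamma$ of the largest possible log-likelihood gain over the machine with no weights. We prove that orthogonal RBMs of the same size attain a fraction at least $\gamma^2/8$, in every dimension and at every noise level. We also construct data on which they attain at most $\gamma^2+o(1)$. The lower bound improves to the sharp value $\gamma^2$ as the noise vanishes. With equally many hidden and visible units, orthogonality at most doubles the negative log-likelihood above the noise floor, and the factor 2 is optimal.

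## 1 Introduction

Maximum likelihood (ML) learning of an RBM is obstructed by its partition function. Karakida, Okada and Amari [1] removed the obstruction for Gaussian visible units by taking $W=DA$, with $D$ diagonal and $A$ on the Stiefel manifold. For Gaussian hidden units, they showed that the best likelihood is unchanged. For binary hidden units, which is the case where the constraint is needed, their evidence was an experiment on whitened image patches.

Related analyses treat special data or other constraints. Independent sources are extracted at a stable fixed point of learning [2], and the connection with independent component analysis has been examined on images [3]. High-dimensional asymptotics are known for spiked data and a fixed number of hidden units [4]. The cost of making the weights orthogonal to a prescribed label direction is studied in [5]. We know of no comparison between the orthogonal and unconstrained optima that holds for general data.

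Here we show that the worst-case relation between the two optima is quadratic. No fixed share of the gain survives the constraint on all data. Nevertheless, a gain of order one per hidden unit always remains of order one per hidden unit, whatever the dimension. The result covers the setting of the experiment in [1], where the model variance is comparable to the data variance, and it extends to overcomplete RBMs. The proof converts any given RBM into an orthogonal one without evaluating its partition function.

## 2 Likelihood gain on and off the Stiefel manifold

The RBM has hidden units $h\in\{0,1\}^M$ and visible units $v\in\mathbb R^N$ with a fixed variance $\sigma^2$. Our only assumption on the input distribution $q$ is

$$\mathrm{Cov}_q(v)\preceq\rho\sigma^2I,\qquad \rho>0 .$$

Whitened data satisfy it with equality. The distribution $q$ may be a population or a finite training set, and $\langle\cdot\rangle$ denotes its average.

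We center $v$ and divide it by $\sigma$. After redefining the biases, the model of [1] becomes

$$p(h,v)=\varphi(v)\,e^{\,b^Tv+h^TWv+c^Th}/Z,\qquad Z=\sum_he^{\,|b+W^Th|^2/2+c^Th},$$

where $\varphi$ is the standard Gaussian density. The best model with $W=0$ is $\varphi$ itself. Writing $w_i^T$ for the rows of $W$, we define the *gain* of an RBM as

$$\mathcal G=\Big\langle\ln\frac{p(v)}{\varphi(v)}\Big\rangle=\sum_{i=1}^M\big\langle\ln(1+e^{w_i^Tv+c_i})\big\rangle-\ln Z. \tag{1}$$

Let $G$ be the supremum of $\mathcal G$ over all RBMs with $M$ hidden units. Let $G_\perp$ be the supremum over RBMs with $\min(M,N)$ hidden units and $W=DA$, $AA^T=I$. The biases are free in both cases. We normalize the gains by

$$\gamma=\frac{2G}{\rho M},\qquad\gamma_\perp=\frac{2G_\perp}{\rho M}.$$

Section 2.2 shows that $0\le\gamma_\perp\le\gamma\le1$.

Both gains will be described in terms of *encoders*. An encoder is a measurable function $r:\mathbb R^N\to[0,1]$ with mean $m=\langle r\rangle\in(0,1)$. It generates a bit $h$ with $P(h=1\mid v)=r(v)$. We assign to it a vector and a cost,

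$$x=\frac{\mathrm{Cov}(h,v)}{\sqrt{\rho\,m(1-m)}},\qquad \ell=\frac2\rho\big(H(m)-\langle H(r)\rangle\big), \tag{2}$$

where $H$ is the binary entropy in nats. The cost is a rescaled mutual information, so $0\le\ell\le(2\ln2)/\rho$.

### 2.1 Orthogonal weights

The first lemma rests on the standard variational form of a mixture likelihood [6]. We write $t_+=\max(t,0)$.

**Lemma 1.** *We have*

$$M\gamma_\perp=\sup\sum_{i=1}^{\min(M,N)}\big((a_i^Tx_i)^2-\ell_i\big), \tag{3}$$

*where the supremum is over orthonormal vectors $a_i$ and encoders $r_i$. Moreover, for $n\le\min(M,N)$, any $n$ encoders, and any vectors with $\sum_{i\le n}a_ia_i^T\preceq I$,*

$$M\gamma_\perp\ge\sum_{i=1}^n\big((a_i^Tx_i)^2-\ell_i\big)_+ . \tag{4}$$

*Proof.* Let $W=DA$, where $A$ has rows $a_i^T$. Under $p$, the coordinates $t_i=a_i^Tv$ are independent with laws

$$(1-\pi_i)\,\mathcal N(\beta_i,1)+\pi_i\,\mathcal N(\beta_i+d_i,1).$$

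The biases allow any $\beta_i\in\mathbb R$ and $\pi_i\in(0,1)$. The remaining coordinates form an independent Gaussian with identity covariance, whose best mean is zero. Hence the gain is a sum over $i$.

Dropping the index, each summand is the maximum over encoders of

$$\tfrac12E\big[t^2-(t-\beta-dh)^2\big]-\big\langle \mathrm{KL}(\mathrm{Ber}(r)\,\|\,\mathrm{Ber}(\pi))\big\rangle .$$

This follows from Jensen's inequality, with equality at the posterior. For a fixed encoder, the best $\pi$ is $m$, and the best $\beta,d$ are the coefficients of the regression of $t$ on $h$. The resulting value is $\frac\rho2((a^Tx)^2-\ell)$, which proves (3).

A constant encoder has $x=0$ and $\ell=0$. Thus (3) implies (4) for orthonormal vectors. In general, the $n\times N$ matrix with rows $a_i^T$ has singular values in $[0,1]$. Replace each of its $n$ singular values by a random sign with that mean. This writes the matrix as an average of Stiefel matrices. The right side of (4) is convex in the matrix, so (4) follows. □

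### 2.2 Unconstrained weights

Fix any RBM and put $\hat\gamma=2\mathcal G/(\rho M)$. Its posterior probabilities $r_i(v)=1/(1+e^{-w_i^Tv-c_i})$ are encoders. Let $m_i,x_i,\ell_i$ be their means, vectors and costs, and let $X$ be the $M\times N$ matrix with rows $x_i^T$.

**Lemma 2.** *For $\theta_1,\dots,\theta_M\in[0,1)$, define*

$$R_{ij}=(1-\theta_i)\delta_{ij}+\min(\theta_i,\theta_j)\,x_i^Tx_j .$$

*Then $R\succ0$ and*

$$M\hat\gamma\le\mathrm{Tr}(X^TR^{-1}X)-\sum_i(1-\theta_i)\ell_i. \tag{5}$$

*Proof.* The matrix $(\min(\theta_i,\theta_j))$ is positive semidefinite, so $R\succ0$ by the Schur product theorem.

Let $Y$ have rows $\sqrt{m_i(1-m_i)/\rho}\;w_i^T$. If $r$ is the sigmoid of $t$, then $\ln(1+e^t)=rt+H(r)$. Therefore (1) becomes

$$\mathcal G=\rho\,\mathrm{Tr}(Y^TX)+c^Tm+\sum_i\langle H(r_i)\rangle-\ln Z. \tag{6}$$

We bound $\ln Z$ from below using a trial distribution for $h$. Draw $v\sim q$ and, independently, $U$ uniform on $[0,1]$. Given $(v,U)$, draw the bits independently. Bit $i$ has mean $r_i(v)$ if $U<\theta_i$, and mean $m_i$ otherwise. Then $E[h\mid U]=m$. The entropy $\mathcal H$ of $h$ is at least its conditional entropy given $(v,U)$:

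$$\mathcal H\ge\sum_i\langle H(r_i)\rangle+\frac\rho2\sum_i(1-\theta_i)\ell_i. \tag{7}$$

Put $\tilde h_i=(h_i-m_i)/\sqrt{m_i(1-m_i)}$. Condition on $U$, and let $S=\{i:U<\theta_i\}$. For any $\xi\in\mathbb R^S$, the Cauchy–Schwarz inequality and the assumption on $q$ give

$$|X_S^T\xi|=\max_{|a|=1}\frac{\mathrm{Cov}(\xi^T\tilde h_S,\,a^Tv)}{\sqrt\rho}\le\sqrt{\mathrm{Var}(\xi^T\tilde h_S)} .$$

Thus the conditional covariance of $\tilde h_S$ dominates $X_SX_S^T$. The other coordinates have variance one and are independent of each other and of $\tilde h_S$. Averaging over $U$ gives $\mathrm{Cov}(\tilde h)\succeq R$.

The Gibbs variational inequality now yields

$$\ln Z\ge\mathcal H+c^Tm+\tfrac12E|b+W^Th|^2\ge\mathcal H+c^Tm+\tfrac\rho2\mathrm{Tr}(Y^TRY).$$

Together with (6) and (7), this gives

$$M\hat\gamma\le2\,\mathrm{Tr}(Y^TX)-\mathrm{Tr}(Y^TRY)-\sum_i(1-\theta_i)\ell_i .$$

Maximizing over $Y$ proves (5). □

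When all $\theta_i$ equal $\theta$, the bound can be written in terms of the singular values $s_k$ of $X$:

$$M\hat\gamma\le\sum_k\frac{s_k^2}{1-\theta+\theta s_k^2}-(1-\theta)\sum_i\ell_i. \tag{8}$$

Letting $\theta\to1$ gives $M\hat\gamma\le\mathrm{rank}\,X\le\min(M,N)$. In particular, $\gamma\le1$.

## 3 Analysis of the worst-case loss

**Theorem.** *For all $M,N,\rho$ and every input distribution with $\mathrm{Cov}_q(v)\preceq\rho\sigma^2I$:*

1. *$\gamma_\perp\ge\gamma^2/8$ if $M\le N$, and $\gamma_\perp\ge\gamma^2/12$ if $M>N$.*
2. *If $M\le N$, then $\gamma_\perp\ge\gamma^2-(2\ln2)/\rho$ and $\gamma_\perp\ge2\gamma-1$.*
3. *$\gamma_\perp\ge\gamma/M$.*

For $M\le N$, part 1 reads $G_\perp\ge G^2/(4\rho M)$.

To interpret part 2, take $M=N$ and whitened data. No RBM has negative log-likelihood below the noise floor $L_0=\frac N2\ln(2\pi\sigma^2)$. The optimal value is $L=L_0+\frac{\rho N}2(1-\gamma)$, and the constrained optimum $L_\perp$ is given by the same formula with $\gamma_\perp$. The inequality $\gamma_\perp\ge2\gamma-1$ therefore says that

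$$L_\perp-L_0\le2\,(L-L_0). \tag{9}$$

It suffices to fix an RBM with $\hat\gamma>0$ and prove each bound with $\hat\gamma$ in place of $\gamma$.

*Proof of parts 2 and 3.* By (8) with $\theta=0$, some $i$ satisfies $|x_i|^2-\ell_i\ge\hat\gamma$. Applying (4) to this single encoder proves part 3.

Next let $M\le N$ and take $\theta=1/2$. The polar decomposition of $X$ provides orthonormal $a_i$ with $\sum_ia_i^Tx_i=\sum_ks_k$. Let $\bar t$ and $\bar\ell$ be the averages of $a_i^Tx_i$ and $\ell_i$. Since $2s^2/(1+s^2)\le s$, equations (8) and (3) give

$$\hat\gamma\le\bar t-\bar\ell/2,\qquad\gamma_\perp\ge\bar t^{\,2}-\bar\ell .$$

The first claim of part 2 follows from $\bar\ell\le(2\ln2)/\rho$. The second follows from $\bar t^{\,2}\ge2\bar t-1$. □

This use of the polar factor is Löwdin orthogonalization [7]. The resulting square is analogous to the Barnum–Knill bound for the pretty good measurement [8].

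The same argument does not give part 1. Orthogonalizing all the vectors shrinks the terms $(a_i^Tx_i)^2$, while the costs $\ell_i$ are still paid in full. If $|x_i|^2$ only slightly exceeds $\ell_i$, the entire gain can disappear. We will instead keep a small random set of units and give each unit its own $\theta_i$.

Order the units so that $0<\theta_1\le\dots\le\theta_M<1$, and define

$$\lambda_i=\frac{2\theta_i}{1-\theta_i},\qquad B_i=I+\sum_{j\le i}\lambda_jx_jx_j^T,\qquad z_i=x_i^TB_{i-1}^{-1}x_i .$$

The numbers $z_i$ control both sides of the comparison. Lemma 3 uses them to bound the unconstrained gain from above. Its proof combines the Riccati recursion of Kalman filtering with the determinant telescoping familiar from online regression [9].

**Lemma 3.** $\displaystyle\mathrm{Tr}(X^TR^{-1}X)\le\sum_{i=1}^M\frac{\ln(1+\lambda_iz_i)}{2\theta_i}.$

*Proof.* Put $\theta_0=0$. For $0\le k<M$, let $X_k$ consist of the rows of $X$ with index greater than $k$. For $t\in[\theta_k,\theta_{k+1}]$, set

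$$R_k(t)=(R_{ij})_{i,j>k}-tX_kX_k^T,\qquad P_k(t)=X_k^TR_k(t)^{-1}X_k,$$

and let $P_M=0$. The matrix $(\min(\theta_i,\theta_j)-t)_{i,j>k}$ is positive semidefinite, so $R_k(t)\succ0$. Differentiation gives $P_k'=P_k^2$.

For $1\le k\le M$, the row of $R_{k-1}(\theta_k)$ with index $k$ has diagonal entry $1-\theta_k$ and no other nonzero entry. Hence

$$P_{k-1}(\theta_k)=P_k(\theta_k)+\frac{x_kx_k^T}{1-\theta_k}. \tag{10}$$

Consider

$$\Phi_k(t)=\frac1{2t}\Big[\ln\det\big(B_k+2tP_k(t)\big)-\ln\det B_k\Big].$$

We have $\Phi_0(0^+)=\mathrm{Tr}(X^TR^{-1}X)$ and $\Phi_M=0$. By (10),

$$B_{k-1}+2\theta_kP_{k-1}(\theta_k)=B_k+2\theta_kP_k(\theta_k).$$

It follows that

$$\Phi_{k-1}(\theta_k)-\Phi_k(\theta_k)=\frac1{2\theta_k}\ln\frac{\det B_k}{\det B_{k-1}}=\frac{\ln(1+\lambda_kz_k)}{2\theta_k}.$$

The lemma follows by summation once we show that each $\Phi_k$ is nondecreasing on its interval.

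Put $T=2tB_k^{-1/2}P_kB_k^{-1/2}\succeq0$, so that $\Phi_k=\mathrm{Tr}\ln(I+T)/(2t)$. Because $B_k\succeq I$,

$$tT'=T+\tfrac12TB_kT\succeq T+\tfrac12T^2 .$$

Therefore

$$2t^2\Phi_k'\ge\mathrm{Tr}\Big[(I+T)^{-1}\big(T+\tfrac12T^2\big)-\ln(I+T)\Big]\ge0 .$$

The last step applies $(1+s)\ln(1+s)\le s+s^2/2$ to each eigenvalue $s\ge0$ of $T$. □

Lemma 4 uses the same numbers to construct directions that are admissible in (4). The telescoping identity for products of projections in its proof is known from the Kaczmarz method [10].

**Lemma 4.** *Let $\alpha_i=1-(1+\lambda_iz_i)^{-1/2}$. There are random vectors $a_1,\dots,a_M$ that always satisfy $\sum_ia_ia_i^T\preceq I$ and for which*

$$E\big((a_i^Tx_i)^2-\ell\big)_+\ge\alpha_i\,(z_i-\ell)_+\qquad\text{for all } i \text{ and all }\ell\ge0 .$$

*Proof.* Set $K_0=I$. Let $n_i$ be the unit vector along $K_{i-1}x_i$, or zero if that vector vanishes, and put

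$$K_i=(I-\alpha_in_in_i^T)K_{i-1}.$$

We claim that $K_i^TK_i=B_i^{-1}$. Assume this for $i-1$, so that $|K_{i-1}x_i|^2=z_i$. If $z_i=0$, then $x_i=0$ and neither matrix changes. Otherwise

$$K_i^TK_i=B_{i-1}^{-1}-\frac{1-(1-\alpha_i)^2}{z_i}\,B_{i-1}^{-1}x_ix_i^TB_{i-1}^{-1}.$$

The coefficient equals $\lambda_i/(1+\lambda_iz_i)$, so the Sherman–Morrison formula proves the claim.

Keep the deterministic vectors $n_i$ and draw independent $\xi_i\sim\mathrm{Ber}(\alpha_i)$. Define

$$\hat K_0=I,\qquad \hat K_i=(I-\xi_in_in_i^T)\hat K_{i-1},\qquad a_i=\xi_i\hat K_{i-1}^Tn_i .$$

Then $a_ia_i^T=\hat K_{i-1}^T\hat K_{i-1}-\hat K_i^T\hat K_i$, and summation gives $\sum_ia_ia_i^T\preceq I$.

Independence gives $E\hat K_{i-1}=K_{i-1}$. Consequently, whenever $\alpha_i>0$,

$$E[a_i^Tx_i\mid\xi_i=1]=n_i^TK_{i-1}x_i=\sqrt{z_i}.$$

Jensen's inequality for the convex function $t\mapsto(t^2-\ell)_+$ completes the proof. □

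*Proof of part 1.* Fix $\tau>0$ and choose

$$\theta_i=\frac{\tau}{\ell_i+2\tau}\in(0,\tfrac12],$$

ordering the units accordingly. Put $y_i=\ln(1+\lambda_iz_i)/(2\theta_i)$. Lemmas 2 and 3 give

$$M\hat\gamma\le\sum_i\big(y_i-(1-\theta_i)\ell_i\big). \tag{11}$$

We compare each term with the corresponding term of Lemma 4. Drop the index and write $u=\theta y\ge0$. Then

$$\alpha=1-e^{-u}\ge\frac u{1+u},\qquad z=\frac{e^{2u}-1}\lambda\ge(1+u)(1-\theta)y .$$

These imply $\alpha(z-\ell)_+\ge u\big((1-\theta)y-\ell\big)$. Using $\theta\ell=\tau(1-2\theta)$, direct expansion gives

$$u\big((1-\theta)y-\ell\big)-\tau\big(y-(1-\theta)\ell-2\tau\big)=\frac{1-\theta}\theta(u-\tau)^2+2\theta\tau^2\ge0 .$$

Summing over the units and applying (11) and Lemma 4, we obtain

$$E\sum_i\big((a_i^Tx_i)^2-\ell_i\big)_+\ge M\tau(\hat\gamma-2\tau). \tag{12}$$

If $M\le N$, the left side is at most $M\gamma_\perp$ by (4). The choice $\tau=\hat\gamma/4$ gives $\gamma_\perp\ge\hat\gamma^2/8$.

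If $M>N$, repeat the argument with $\ell_i+\tau$ in place of $\ell_i$. Inequality (11) remains valid after $M\tau$ is added to its right side. With $\tau=\hat\gamma/6$, some realization of the $a_i$ therefore satisfies

$$\sum_i\big((a_i^Tx_i)^2-\ell_i-\tau\big)_+\ge M\tau(\hat\gamma-3\tau)=M\hat\gamma^2/12 .$$

If at most $N$ terms are positive, apply (4) to those terms. Otherwise, apply (4) to any $N$ positive terms. This gives $M\gamma_\perp\ge N\tau\ge M\hat\gamma^2/6$, because $N\ge M\hat\gamma$. In both cases $\gamma_\perp\ge\hat\gamma^2/12$. □

The proof is constructive. For $M\le N$ and any $\tau>0$, the random steps in Lemmas 4 and 1 turn an RBM of gain $\mathcal G$ into an orthogonal RBM of expected gain at least $\tau\mathcal G-\rho M\tau^2$. They require only matrix operations and the data averages in (2).

## 4 Extremal examples

The following data show that the square is unavoidable at every noise level. They are linear mixtures of independent binary sources with widely separated activation probabilities.

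**Proposition.** *Let $\rho>0$, $1\le k\le\min(M,N)$ and $\varepsilon>0$. There is a finitely supported $q$ with $\mathrm{Cov}_q(v)=\rho\sigma^2I$ such that*

$$\gamma\ge\frac kM-\varepsilon,\qquad\gamma_\perp\le\Big(\frac kM\Big)^2+\varepsilon .$$

*Proof.* Let $\Pi$ be the orthogonal projection onto a $k$-dimensional subspace of $\mathbb R^N$. Choose $f_1,\dots,f_M$ with

$$\sum_{j\le M}f_jf_j^T=\Pi,\qquad|f_j|^2=k/M .$$

Such vectors exist because the Schur–Horn theorem [11] provides an $M\times M$ orthogonal projection of rank $k$ with constant diagonal.

Take an orthonormal basis of $\ker\Pi$ and append $n$ copies of each basis vector, divided by $\sqrt n$. The full list $f_1,\dots,f_J$ satisfies $\sum_jf_jf_j^T=I$. For $0<\delta<1/2$, let $\eta_j\sim\mathrm{Ber}(\pi_j)$ be independent, with $\pi_j=\delta^j$. In the rescaled coordinates, define

$$v=\sqrt\rho\,\sum_{j=1}^Jf_j\,\frac{\eta_j-\pi_j}{\sqrt{\pi_j(1-\pi_j)}} .$$

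This vector has mean zero and covariance $\rho I$.

*Orthogonal weights.* Every encoder has $x=\sum_j\kappa_jf_j$, where $\kappa_j\in[-1,1]$ is the correlation between $h$ and $\eta_j$. Complementing $h$ only changes the sign of $x$, so we may assume $m\le1/2$. Since $|\mathrm{Cov}(h,\eta_j)|\le\min(m,\pi_j)$,

$$|\kappa_j|\le2\sqrt{\min(m/\pi_j,\;\pi_j/m)} .$$

At most one ratio $\pi_j/m$ lies in $(\delta^{1/2},\delta^{-1/2})$. All other indices have $|\kappa_j|\le2\delta^{1/4}$. Hence, for every encoder and every unit vector $a$,

$$|a^Tx|\le\sqrt{k/M}\,|\Pi a|+n^{-1/2}+2J\delta^{1/4}.$$

Orthonormal vectors satisfy $\sum_i|\Pi a_i|^2\le k$. By (3), we get $\gamma_\perp\le(k/M)^2+\varepsilon$ if we first take $n$ large and then $\delta$ small.

*Unconstrained weights.* For $i\le M$, take

$$w_i=\sqrt{\rho/\pi_i}\,f_i,\qquad c_i=-\big(\tfrac12+\tfrac\varepsilon4\big)|w_i|^2,\qquad b=0 .$$

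Let $h\ne0$, and let $i$ be its largest active index. Then $|W^Th|=(1+O(\sqrt\delta))|w_i|$, so

$$\tfrac12|W^Th|^2+c^Th\le\big(-\tfrac\varepsilon4+O(\sqrt\delta)\big)|w_i|^2\to-\infty\qquad(\delta\to0).$$

Thus $Z\to1$. The inequality $\ln(1+e^t)\ge\eta_it$ gives

$$\big\langle\ln(1+e^{w_i^Tv+c_i})\big\rangle\ge E\big[\eta_i(w_i^Tv+c_i)\big]=\frac{\rho k}M\Big(\sqrt{1-\pi_i}-\frac12-\frac\varepsilon4\Big).$$

By (1), $\liminf_{\delta\to0}\gamma\ge(1-\varepsilon/2)k/M$, which proves the first claim. □

The Proposition shows that the exponent 2 in part 1 of the Theorem is optimal. It also shows that the first bound of part 2 is asymptotically exact as $\rho\to\infty$. Taking $k=1$ shows that the factor $1/M$ in part 3 is sharp. Finally, for $M=N$ and $k=N-1$, the ratio $(L_\perp-L_0)/(L-L_0)$ is at least $2-1/N-o(1)$ as $\varepsilon\to0$. No constant smaller than 2 can therefore replace the one in (9).

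## 5 Conclusion and future work

The Stiefel constraint costs nothing for Gaussian hidden units [1]. For binary hidden units, we have shown that in the worst case it squares the normalized likelihood gain. This holds up to an absolute constant for all dimensions and noise levels, and with the exact constant in the low-noise limit when $M\le N$.

Two questions remain open. First, the best constant in $\gamma_\perp\ge C\gamma^2$ for $M\le N$ is determined here only to lie between $1/8$ and $1$. Second, our extremal data have very heavy tails, and a bound on the fourth moments of the data may permit an exponent smaller than 2.
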